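\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{How Long Do Firms Stay Wrong?\\
Pareto Learning Times in Multi-Sector Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the time that firms need to learn their returns to scale in the multi-sector economy of Nasini, Nessah and Wigniolle (2025), under the long-memory maximum a-posteriori rule. We assume at least two sectors, true parameters inside the admissible range, and a constant labor supply outside a finite set. A firm that hires one unit of labor learns nothing from its output. We call a sector exposed if some admissible belief leads it to this choice while all other beliefs are correct. For an exposed sector, we prove that the probability of still being wrong at date $T$ is asymptotic to $KT^{-\theta}$, with $K>0$ and $\theta$ given in closed form. For any other sector it decays faster than every power of $T$. The expected cumulative welfare loss grows polynomially if the smallest exponent is below one, and at most logarithmically otherwise. With $n$ identical exposed sectors and more than one unit of labor per sector, $\theta<1/(\pi\sqrt{n-1})$, whatever the priors and the size of the shocks. The mean learning time is then infinite.
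\end{abstract}

\section{Introduction}

Agents who learn from the outcomes of their own actions may stop generating the evidence that would correct them. This has been understood since \citet{rothschild}, and much of the subsequent work asks whether learning is complete in the limit. For welfare, it matters just as much how long an error can last.

A first strand of the literature concerns a single agent who acts on a point estimate. \citet{lai}, \citet{harrison} and \citet{denboer} show that such an agent can remain wrong forever. The closest work to ours is \citet{keskin}, where the estimate converges with positive probability to a value that induces an uninformative action. They also show that a drifting parameter can prevent this. Recently, \citet{kaji} proved that failure is generic when an intercept and a slope are both unknown. A second strand studies how the environment can replace experimentation, through persistent exogenous perturbations \citep{kannan} or through the structure of payoffs \citep{slivkins}. In a market setting, \citet{wu} find that competition does not by itself rescue sellers who ignore their rivals' prices.

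We work in the general equilibrium model of \citet{nnw}, where each firm estimates the exponent $\zeta_i^*$ of its technology $x_i=\eta_i l_i^{\zeta_i^*}$ by maximum a-posteriori (MAP) estimation. The input $l_i=1$ is uninformative, and it appears as an exceptional case in their convergence results. Those results concern the mean and the mode of the estimator, under a mean-field approximation that makes past inputs deterministic.

The exact stochastic dynamics of this model has a feature that neither strand covers. The belief at which a firm hires one unit depends on the wage, and the wage moves whenever another firm revises its estimate. A stuck firm is therefore perturbed by the learning of the others. These perturbations are endogenous, and they fade at rate $1/t$ as the others learn. We ask how long the firm stays stuck.

We obtain three results for the long-memory rule, assuming $n\ge2$ sectors, interior true parameters, and a constant labor supply outside a finite set. Firstly, the learning time of a sector that can be stuck on its own has an exact Pareto tail, with an exponent that is explicit and independent of the priors. Two sectors are wrong together with a probability that decays faster than any power. Secondly, the expected cumulative welfare loss changes from at most logarithmic to polynomial when the smallest exponent falls below one. Thirdly, if such sectors are identical and there is more than one unit of labor per sector, the exponent is below $1/(\pi\sqrt{n-1})$. Thus the averaging of idiosyncratic shocks, which stabilizes aggregates in the argument of \citet{lucas}, also makes individual errors last longer.

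To our knowledge, no tail asymptotics were available for the time that a learner spends at an uninformative action. Slow learning from prices \citep{vives}, infinite mean learning times in herding models \citep{rosenberg} and heavy-tailed regret in bandit problems \citep{fan} arise from other mechanisms. Our method adapts the classical Tanaka formula and local time \citep{revuz}. Power laws produced by combining multiplicative and additive noise go back to \citet{kesten}, and a similar combination appears in on-off intermittency \citep{platt}.

Section \ref{sec:model} recalls the model, and Section \ref{sec:eq} describes its traps. Section \ref{sec:times} states the results, and Section \ref{sec:local} interprets the exponent. Section \ref{sec:concl} concludes. The proofs are in Appendix \ref{app}.

\section{The model}\label{sec:model}

\paragraph{Production and markets.} The sectors are $\mathcal N=\{1,\dots,n\}$. Sector $k$ produces
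\[
x_k(t)=\eta_k(t)\,l_k(t)^{\zeta_k^*},\qquad \log\eta_k(t)=m_k+\sigma_k\xi_k(t),
\]
where the $\xi_k(t)$ are independent standard Gaussians. The firm knows $m_k$ and $\sigma_k>0$, but not $\zeta_k^*$. Period utility is $c_0+\sum_k c_k^\alpha/\alpha$ with $0<\alpha<1$, and the output of the numeraire sector $0$ is exogenous. Let $D>0$ be the labor supply net of sector $0$, and let $A_k=\E[\eta_k(t)^\alpha]$.

Firms act on a profile of beliefs $\zeta\in\mathcal Z=[\underline\zeta,\overline\zeta]^n$, where $0<\underline\zeta<\overline\zeta<1$. By Proposition 1 and Lemma 1 of \citet{nnw}, the labor inputs and the wage are the unique solution of
\begin{equation}\label{eq:labor}
l_k=\left(\frac{A_k\zeta_k}{w}\right)^{1/(1-\alpha\zeta_k)},\qquad \sum_{k\in\mathcal N} l_k=D.
\end{equation}
They are smooth functions of $\zeta$ on a neighborhood of $\mathcal Z$. We write $z_k=\log l_k$ and $g_k=z_k/\sigma_k$.

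\paragraph{Decision-estimation dynamics.} Firm $k$ has a zero-truncated Gaussian prior with parameters $\zeta_k^{(0)}$ and $\tau_k>0$, and it uses all its past observations of $\log x_k-m_k$. By Proposition 2 of \citet{nnw}, its MAP estimate is $\zeta_k(t)=u_k(t)^+$, where $u_k(1)=\zeta_k^{(0)}$, $S_k(1)=\tau_k^{-2}$, and
\begin{equation}\label{eq:update}
\begin{aligned}
S_k(t+1)&=S_k(t)+g_k(t)^2,\\
S_k(t+1)\big(u_k(t+1)-\zeta_k^*\big)&=S_k(t)\big(u_k(t)-\zeta_k^*\big)+g_k(t)\xi_k(t).
\end{aligned}
\end{equation}
Decisions use the projection $\hat\zeta(t)$ of $u(t)$ onto $\mathcal Z$, so that $g_k(t)=g_k(\hat\zeta(t))$. We call $S_k(t)$ the precision of firm $k$. We study \eqref{eq:labor}--\eqref{eq:update} without approximation.

\begin{assumption}\label{ass:1}
There are $n\ge2$ sectors, $\zeta^*$ lies in the interior of $\mathcal Z$, and $D$ is constant over time.
\end{assumption}

\section{The equilibrium traps}\label{sec:eq}

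For $J\subseteq\mathcal N$, a \emph{rest point} $\zeta^J\in\mathcal Z$ is a profile such that
\[
l_j(\zeta^J)=1\quad (j\in J),\qquad \zeta^J_k=\zeta_k^*\quad(k\notin J).
\]
The firms in $J$ receive no information, and the others are right. Thus $\zeta^\emptyset=\zeta^*$, and $J=\mathcal N$ requires $D=n$. For $J\ne\mathcal N$, the wage must solve
\begin{equation}\label{eq:wJ}
\sum_{k\notin J}(A_k\zeta_k^*/w)^{1/(1-\alpha\zeta_k^*)}=D-|J|,
\end{equation}
and $\zeta^J_j=w/A_j$ for $j\in J$. Hence $\zeta^J$ is unique when it exists.

\begin{assumption}\label{ass:2}
We have $D\neq n$, and $l_k(1)\ne1$ for all $k$ at the initial date. Every rest point $\zeta^J$ is interior to $\mathcal Z$ and satisfies $z_k(\zeta^J)\notin\{0,-1/(\alpha\zeta_k^*)\}$ for $k\notin J$.
\end{assumption}

Apart from $D=n$, each equality excluded here determines a wage, and hence a single value of $D$ through \eqref{eq:labor} or \eqref{eq:wJ}. Given the other primitives, Assumption \ref{ass:2} therefore removes finitely many values of $D$. Both assumptions are maintained from now on.

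Differentiating \eqref{eq:labor}, with $\partial_k=\partial/\partial\zeta_k$, gives
\begin{equation}\label{eq:jac}
\partial_k z_j=\frac{\one_{j=k}-\omega_k}{1-\alpha\zeta_j}\left(\frac1{\zeta_k}+\alpha z_k\right),
\qquad
\omega_k=\frac{l_k/(1-\alpha\zeta_k)}{\sum_j l_j/(1-\alpha\zeta_j)}.
\end{equation}

\begin{lemma}[Rest points]\label{lem:rest}
Let $\Phi_J(\zeta)=\sum_{j\in J}|g_j(\zeta)|+\sum_{k\notin J}|\zeta_k-\zeta_k^*|$. If $\zeta^J$ does not exist, $\Phi_J$ is bounded away from zero on $\mathcal Z$. If it exists, $|\zeta-\zeta^J|\le C\Phi_J(\zeta)$ on $\mathcal Z$ for some constant $C$. Moreover, at $\zeta^J$ the matrix $(\partial_kg_j)_{j,k\in J}$ is invertible, and $\partial_kg_j\ne0$ for all $j\in J$ and $k\in\mathcal N$.
\end{lemma}

We call sector $i$ \emph{exposed} if $\zeta^{\{i\}}$ exists. Its error at this trap is $\Delta_i=|\zeta_i^*-\zeta_i^{\{i\}}|$, which is positive because $z_i(\zeta^*)\ne0$. Its \emph{exponent} is
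\begin{equation}\label{eq:theta}
\theta_i=\frac{\Delta_i}{\pi\sigma_i\big(1-\alpha\zeta_i^{\{i\}}\big)}
\left[\sum_{k\ne i}\omega_k^2\sigma_k^2\Big(\alpha+\frac1{\zeta_k^*z_k}\Big)^2\right]^{1/2}>0,
\end{equation}
where $\omega_k$ and $z_k$ are evaluated at $\zeta^{\{i\}}$.

\section{The learning times}\label{sec:times}

For $\varepsilon>0$, the learning time of firm $i$ is the last date at which its error exceeds $\varepsilon$:
\[
\mathcal T_i(\varepsilon)=\sup\{t:\ |\zeta_i(t)-\zeta_i^*|>\varepsilon\},\qquad \sup\emptyset=0 .
\]

\begin{proposition}[Pareto learning times]\label{prop:main}
Under Assumptions \ref{ass:1} and \ref{ass:2}, the following hold as $T\to\infty$.
\begin{itemize}
\item[(1)] If sector $i$ is exposed, there is $K_i\in(0,\infty)$ such that, for every $\varepsilon\in(0,\Delta_i)$,
\[
\Prob\big(\mathcal T_i(\varepsilon)\ge T\big)\ \sim\ \Prob\big(|\zeta_i(T)-\zeta_i^*|>\varepsilon\big)\ \sim\ K_i\,T^{-\theta_i}.
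\]
Conditionally on either event, $\hat\zeta(T)\to\zeta^{\{i\}}$ in probability.
\item[(2)] If sector $i$ is not exposed, $\Prob(\mathcal T_i(\varepsilon)\ge T)$ decays faster than any power of $T$, for every $\varepsilon>0$.
\item[(3)] For $i\ne j$, $\Prob(\mathcal T_i(\varepsilon)\ge T,\ \mathcal T_j(\varepsilon)\ge T)$ decays faster than any power of $T$, for every $\varepsilon>0$.
\end{itemize}
\end{proposition}

In case (1), the learning time has a finite moment of order $r>0$ exactly when $r<\theta_i$. By comparison, with a fixed input $l_i\neq1$ the probability of an error of size $\varepsilon$ would decay exponentially.

The priors affect $K_i$ but not $\theta_i$. Given the $A_k$, the exponent depends on the shocks only through the ratios $\sigma_k/\sigma_i$. It increases with the noise of the other sectors, and it takes every positive value as $\sigma_i$ varies.

\subsection{Welfare}

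Up to the exogenous numeraire, the allocation $l$ yields the expected period utility $U(l)=\sum_kA_kl_k^{\alpha\zeta_k^*}/\alpha$. The cost of misallocation under the beliefs $\zeta$ is
\[
\Lambda(\zeta)=U(l(\zeta^*))-U(l(\zeta)).
\]

\begin{proposition}[Expected misallocation]\label{prop:welfare}
Under Assumptions \ref{ass:1} and \ref{ass:2}, $\Lambda(\zeta^{\{i\}})>0$ for every exposed $i$, and
\[
\E\,\Lambda(\hat\zeta(T))=\sum_{i\ \mathrm{exposed}}\big(K_i\Lambda(\zeta^{\{i\}})+o(1)\big)T^{-\theta_i}+O(1/T).
\]
Let $\theta$ be the smallest exponent, with $\theta=\infty$ if no sector is exposed. Then $\sum_{t\le T}\E\,\Lambda(\hat\zeta(t))$ is asymptotic to a positive multiple of $T^{1-\theta}$ if $\theta<1$, and is $O(\log T)$ if $\theta\ge1$.
\end{proposition}

When $\theta<1$, the expected loss thus comes mainly from the rare histories in which one sector is still trapped.

\subsection{The number of sectors}

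\begin{corollary}[Identical sectors]\label{cor:sym}
Under Assumptions \ref{ass:1} and \ref{ass:2}, suppose that $D>n$ and that $m_k$, $\sigma_k$ and $\zeta_k^*=\zeta_*$ do not depend on $k$. Put
\[
\bar l=\frac{D-1}{n-1},\qquad \zeta^\circ=\zeta_*\,\bar l^{\,\alpha\zeta_*-1},\qquad
\omega=\Big(n-1+\frac{1-\alpha\zeta_*}{\bar l\,(1-\alpha\zeta^\circ)}\Big)^{-1}.
\]
If $\zeta^\circ>\underline\zeta$, every sector is exposed, with exponent
\[
\theta=\frac{\omega\sqrt{n-1}}{\pi}\cdot\frac{\zeta_*-\zeta^\circ}{1-\alpha\zeta^\circ}\Big(\alpha+\frac1{\zeta_*\log\bar l}\Big)\ <\ \frac1{\pi\sqrt{n-1}} .
\]
In particular, $\E\,\mathcal T_i(\varepsilon)=\infty$ for $0<\varepsilon<\zeta_*-\zeta^\circ$.
\end{corollary}

This exponent does not depend on the common shock size. Smaller shocks make a firm's own data more informative, but they reduce in the same proportion the wage movements that push it to gather data.

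\begin{example}
Take $\alpha=\zeta_*=1/2$, as in the examples of \citet{nnw}, and $D=2n-1$. Then $\bar l=2$ and $\zeta^\circ\approx0.297$. For $\underline\zeta<0.29$ and under Assumptions \ref{ass:1} and \ref{ass:2}, Corollary \ref{cor:sym} gives the values below. Asymptotically, the horizon must be multiplied by $2^{1/\theta}$ to halve the probability of error.
\begin{center}\upshape
\begin{tabular}{|c|ccc|}\hline
$n$ & $2$ & $10$ & $100$\\\hline
$\theta$ & $0.178$ & $0.082$ & $0.026$\\
$2^{1/\theta}$ & $49$ & $4.9\times10^{3}$ & $5.3\times10^{11}$\\\hline
\end{tabular}
\end{center}
\end{example}

\section{A local time interpretation of the exponent}\label{sec:local}

This section is heuristic and serves as a guide to the proofs. Let $\Gamma_t$ be the belief at which firm $i$ would hire one unit, given the current beliefs of the others. Suppose that $\zeta_i^*$ lies above the trap, and put $Y_t=S_i(t)(u_i(t)-\Gamma_t)$. On the clock $S_i$, the process $Y$ behaves like a Brownian motion with drift $\Delta_i$. The total local time of such a motion at its starting point is exponential with rate $\Delta_i$.

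In calendar time, near the trap,
\[
Y_{t+1}-Y_t\approx \frac{b}{S_i}\,Y_t\,\xi+\frac{\nu S_i}{t}\,\xi',
\]
where $b=\partial_ig_i$, $\nu/t$ is the standard deviation of $\Gamma_{t+1}-\Gamma_t$, and $\xi,\xi'$ are independent standard Gaussians. A driftless diffusion with variance $a_1^2Y^2+a_2^2$ has a Cauchy stationary law, and it accumulates local time at zero at rate $a_1a_2/\pi$. Here $a_1a_2=b\nu/t$, so the precision cancels. Remaining trapped until date $T$ uses a local time of $(b\nu/\pi)\log T$. This has probability $T^{-\Delta_ib\nu/\pi}$, which gives \eqref{eq:theta}.

A proof has to deal with three obstacles. The diffusion approximation needs a large precision, which Lemma \ref{lem:floor} provides. Several firms could be trapped together, which Lemma \ref{lem:single} excludes. Finally, we condition on an event of polynomially small probability, so the approximation must fail with a much smaller probability. This is Lemma \ref{lem:tanaka}.

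\section{Conclusions}\label{sec:concl}

Under long-memory learning and a generic constant labor supply, the labor market releases a trapped firm after a time with a Pareto tail. The exponent can be computed from the static equilibrium at the trap, and it decides whether expected cumulative misallocation is polynomial.

The results are asymptotic, and we do not compute the constants $K_i$. We also do not treat the excluded values of $D$, a varying labor supply, or the short-memory rule. The value $D=n$ deserves separate study, since all sectors can then hire one unit at once.

\appendix
\section{Mathematical proofs}\label{app}

\subsection*{Lemma \ref{lem:rest}}

\begin{proof}
The zeros of $\Phi_J$ are the rest points for $J$, so the first claim follows from compactness. Suppose that $\zeta^J$ exists. Then $J\ne\mathcal N$. We have $0<\omega_k<1$, and at $\zeta^J$ the factor $1/\zeta_k+\alpha z_k$ in \eqref{eq:jac} is nonzero for every $k$. Hence the stated derivatives are nonzero.

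Up to invertible diagonal factors, $(\partial_kg_j)_{j,k\in J}$ equals $(\one_{j=k}-\omega_k)_{j,k\in J}$, whose determinant is $1-\sum_{k\in J}\omega_k>0$. The map $\zeta\mapsto\big((g_j)_{j\in J},(\zeta_k-\zeta_k^*)_{k\notin J}\big)$ thus has an invertible derivative at its only zero. This gives the inequality near $\zeta^J$, and compactness gives it elsewhere.
\end{proof}

\subsection*{Conventions and basic estimates}

Throughout, $T$ is large and
\[
L=\log T,\qquad \lambda=L^{0.51},\qquad h=L^{0.7},\qquad H=L^{1.04}.
\]
A quantity is \emph{negligible} if it is $O(T^{-a})$ for every $a>0$, and \emph{tiny} if it is $O(T^{-a})$ for some $a>0$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. Non-integer dates are rounded up.

Let $\mathcal F_t$ be generated by the shocks before date $t$, and let $\E_t$ be the corresponding conditional expectation. Note that $u(t)$, $g(t)$ and $S(t+1)$ are $\mathcal F_t$-measurable. Put
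\[
e(t)=\max_k\sqrt{S_k(t)}\,|u_k(t)-\zeta_k^*|,\qquad J(t)=\{k: S_k(t)\le H\}.
\]
The set $J(t)$ decreases in $t$, so it changes at most $n$ times.

The state $(u(t),S(t))$ is a Markov chain, and we shall need to restart it. In the lemmas below, the economy starts at a date $t_0\le T$, from any state attainable at that date with $e(t_0)\le2\lambda$. All dates lie in $[t_0,T]$. The positive constants $c,C$ and all asymptotic bounds are uniform over such starts. Since $g$ is bounded, $c\le S_k(t)\le Ct$.

\begin{lemma}[Concentration]\label{lem:conc}
Let $f_t=F_t(\xi(t))$, where the function $F_t$ and its Lipschitz constant $c_t\le T$ are $\mathcal F_t$-measurable. W.o.p., for all $t_1\le t_2$,
\[
\Big|\sum_{t_1\le t<t_2}(f_t-\E_tf_t)\Big|\le\lambda\Big(T^{-2}+\sum_{t_1\le t<t_2}c_t^2\Big)^{1/2}.
\]
The bound on the exceptional probability does not depend on $(F_t)$.
\end{lemma}

\begin{proof}
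Gaussian concentration \citep[Theorem 5.5]{blm} gives $\E_te^{a(f_t-\E_tf_t)}\le e^{a^2c_t^2/2}$ for all real $a$. Fix $t_1$ and $V>0$, and apply the maximal inequality for nonnegative supermartingales. With probability at least $1-2e^{-\lambda^2/4}$, the sum is at most $\lambda\sqrt{V/2}$ in absolute value for all $t_2$ with $\sum c_t^2\le V$. Take a union bound over $t_1$ and over $V=2^jT^{-2}\le4T^3$, $j\ge1$.
\end{proof}

By \eqref{eq:update}, Lemma \ref{lem:conc} and the Gaussian tail bound, w.o.p.
\begin{equation}\label{eq:good}
|\xi(t)|\le\lambda\quad\text{and}\quad e(t)\le e(t_0)+\lambda\le3\lambda\qquad\text{for all }t.
\end{equation}
Pathwise arguments below take place on this event, and on the events given by the indicated uses of Lemma \ref{lem:conc}. We rewrite \eqref{eq:update} as
\[
u_k(t+1)-u_k(t)=d_k(t)+\kappa_k(t)\xi_k(t),\qquad
\kappa_k(t)=\frac{g_k(t)}{S_k(t+1)},\quad d_k=g_k\kappa_k(\zeta_k^*-u_k).
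\]
For $S'\ge S>0$ we have $(S'-S)/S'^2\le1/S-1/S'$ and $(S'-S)/(S'\sqrt S)\le2(S^{-1/2}-S'^{-1/2})$. Hence, if all precisions are at least $s$ at date $t_1$,
\begin{equation}\label{eq:sums}
\sum_{t\ge t_1}|\kappa(t)|^2\le n/s,\qquad \sum_{t\ge t_1}|d(t)|\le C\lambda/\sqrt s .
\end{equation}
The vector $g(t)$ is a globally Lipschitz function of $u(t)$, smooth inside $\mathcal Z$. So, whenever $u(t)$ lies in a small fixed neighborhood of a rest point,
\begin{equation}\label{eq:lin}
\E_t\big|g(t+1)-g(t)-N(t)\big|\le C\big(|d(t)|+|\kappa(t)|^2\big),\qquad
N(t)=\sum_k\partial_kg(u(t))\,\kappa_k(t)\xi_k(t).
\end{equation}
Finally, write $g_J=(g_j)_{j\in J}$. If $J(t)=J$ on $[m,m']$, the definition of $S$ gives
\begin{equation}\label{eq:count}
\#\{t\in[m,m'):|g_J(t)|>a\}\le nH/a^2\qquad(a>0).
\end{equation}

\begin{lemma}[Long windows]\label{lem:window}
On the event \eqref{eq:good}, suppose that $J(t)=J$ on $[m,m']$ and $m'-m\ge T^{1/100}$. Then $\zeta^J$ exists, and $u(t)$ lies in any fixed neighborhood of $\zeta^J$ at all but $O(H)$ dates of the window. Moreover, $S_k(m')\ge c(m'-m)$ for $k\notin J$.
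\end{lemma}

\begin{proof}
For $k\notin J$ we have $|u_k(t)-\zeta_k^*|\le3\lambda/\sqrt H\to0$. By \eqref{eq:count}, $\Phi_J(\hat\zeta(t))$ is below any fixed positive number at all but $O(H)$ dates. Lemma \ref{lem:rest} gives the first two claims, because $u=\hat\zeta$ when $\hat\zeta$ is interior. The last claim follows from $g_k(\zeta^J)\neq0$.
\end{proof}

We shall use the following smoothing of $y^+$, for $\rho>0$:
\[
\Psi(y,\rho)=\frac y2+\frac y\pi\arctan\frac y\rho-\frac\rho{2\pi}\log\Big(1+\frac{y^2}{\rho^2}\Big).
\]
It satisfies $\Psi(0,\rho)=0$, $\Psi(y,0+)=y^+$, and
\begin{equation}\label{eq:Psi}
\Psi_y=\frac12+\frac1\pi\arctan\frac y\rho,\qquad
\Psi_{yy}=\frac{\rho}{\pi(y^2+\rho^2)},\qquad
\Psi_\rho=-\frac1{2\pi}\log\Big(1+\frac{y^2}{\rho^2}\Big).
\end{equation}
In particular, $|\Psi-y^+|\le C\rho\log(2+|y|/\rho)$ and $|y|\,|\Psi_y-\one_{y>0}|\le\rho/\pi$.

\subsection*{Reduction to a single trapped sector}

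\begin{lemma}[Minimal precision]\label{lem:floor}
If $t_0\le T^{1/100}$, then w.o.p. all precisions are at least $h$ at date $T^{1/8}$.
\end{lemma}

\begin{proof}
We show that a lower bound $s$ on all precisions at date $T^a$ yields a lower bound $s'$ at date $T^{2a}$, for
\[
(a,s,s')=(1/32,\ \min_k\tau_k^{-2},\ L^{0.47})\quad\text{and then}\quad(a,s,s')=(1/16,\ L^{0.47},\ h).
\]
Suppose that $S_i(T^{2a})<s'$. There is a window $[m,m']\subseteq[T^a,T^{2a}]$ with $\log(m'/m)\ge cL$ on which $J(t)=J$ is constant, and $i\in J$. Put
\[
\rho_t=s'/t,\qquad V_t=\Psi(g_i(t),\rho_t),\qquad f_t=\Psi(g_i(t+1),\rho_t).
\]
Then $|V_t|\le C$, and $V_{t+1}\ge f_t$ because $\Psi_\rho\le0$. As a function of $\xi(t)$, $f_t$ has Lipschitz constant $C|\kappa(t)|$.

By Lemma \ref{lem:window}, $u(t)$ is close to $\zeta^J$ at all but $O(H)$ dates of the window. At such a date, $|\kappa_i|\ge|g_i|/s'$, and $|\kappa_k|\ge c/t$ for $k\notin J$. There is at least one such $k$. By Lemma \ref{lem:rest}, the centered Gaussian $N_i(t)$ therefore has conditional variance at least $c\,(g_i(t)^2+\rho_t^2)/s'^2$.

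By convexity, lowering the variance to this value can only lower $\E_t\Psi(g_i(t)+N_i(t),\rho_t)$. Also, $\Psi_{yy}(y,\rho_t)\ge c\rho_t/(g_i^2+\rho_t^2)$ whenever $|y-g_i|^2\le g_i^2+\rho_t^2$. Taylor's formula gives an expected increase of at least $c\rho_t/s'^2$, and \eqref{eq:lin} yields
\[
\E_tf_t-V_t\ge\frac{c}{s't}-C\big(|d(t)|+|\kappa(t)|^2\big).
\]
At the $O(H)$ remaining dates, $\E_tf_t-V_t\ge-C(|d(t)|+|\kappa(t)|)$. Over these dates the sum of $1/t$ is tiny, and the sum of $|\kappa(t)|$ is at most $C\sqrt{H/s}$, by \eqref{eq:sums} and the Cauchy--Schwarz inequality.

Summing over the window, and using \eqref{eq:sums} and Lemma \ref{lem:conc}, we obtain
\[
cL/s'\le C+C\sqrt{H/s}.
\]
In the first case this implies $L^{0.53}\le CL^{0.52}$, and in the second $L^{0.3}\le CL^{0.285}$. Both are false for large $T$.
\end{proof}

\begin{lemma}[No joint traps]\label{lem:single}
If $t_0\le T^{1/100}$, then w.o.p. $|J(T^{1/4})|\le1$.
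\end{lemma}

\begin{proof}
Otherwise $J(t)=J$, with $|J|\ge2$, on some window $[m,4m]\subseteq[T^{1/8},T^{1/4}]$. By Lemmas \ref{lem:window} and \ref{lem:floor}, $\zeta^J$ exists, and on $[2m,4m]$ we have $h\le S_j\le H$ for $j\in J$ and $cm\le S_k\le Cm$ for $k\notin J$. Put
\[
X_t=g_J(t),\qquad\rho=H/m,\qquad R_t=(|X_t|^2+\rho^2)^{1/2},\qquad p=1-L^{-3/4}.
\]
Call $t\in[2m,4m)$ \emph{quiet} if $|X_t|\le H^{-4}$. By \eqref{eq:count}, at most $nH^9$ of these dates are not quiet.

Fix a quiet date, and drop the index $t$. By Lemma \ref{lem:rest}, $u=\zeta^J+o(1)$. For $j\in J$ we have $|X_j|/H\le|\kappa_j|\le|X_j|/h$ and $|d_j|\le CX_j^2$. For $k\notin J$ we have $c/m\le|\kappa_k|\le C/m$ and $|d_k|\le C\lambda m^{-3/2}$. Consequently,
\begin{equation}\label{eq:small}
|\kappa|\le CR/h,\qquad |d|+|\kappa|^2\le CR/H^4.
\end{equation}

\emph{The noise has a transversal component.} Let $G_j=\partial_jg_J$ for $j\in J$. For a vector $x\ne0$, let $P_x$ be the orthogonal projection onto $x^\perp$. We claim that, near $\zeta^J$,
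\begin{equation}\label{eq:trans}
\sum_{j\in J}x_j^2\,|P_xG_j|^2\ge c|x|^2 .
\end{equation}
By compactness, it suffices to show that the sum is nonzero at $\zeta^J$. If it vanished, $G_j$ would be parallel to $x$ whenever $x_j\ne0$. No entry of $G_j$ is zero, so no entry of $x$ would be zero. All the $G_j$ would then be parallel, contradicting the invertibility in Lemma \ref{lem:rest}.

Let $N=(N_j(t))_{j\in J}$, and let $N^\perp$ be the component of $(N,0)$ orthogonal to $(X,\rho)$. Then $|N^\perp|^2=|N|^2-(N\cdot X)^2/R^2$. This is at least $\rho^2|N|^2/R^2$, and at least $|P_XN|^2$ if $X\ne0$. The firms outside $J$ give $\E_t|N|^2\ge c/m^2=c\rho^2/H^2$, while \eqref{eq:trans} gives $\E_t|P_XN|^2\ge c|X|^2/H^2$. Considering separately $|X|\le\rho$ and $|X|>\rho$, we obtain
\[
\E_t|N^\perp|^2\ge cR^2/H^2.
\]

\emph{The drift of $R^p$ is positive.} By Pythagoras' theorem,
\[
|(X+N,\rho)|\ge R+\frac{N\cdot X}{R}+\frac{|N^\perp|^2}{2(R+|N|)} .
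\]
Here $|N|\le R|\xi|$, and $|N^\perp|^2$ is a quadratic form in $\xi$. The length and the direction of $\xi$ are independent, so the last term has mean at least $c\,\E_t|N^\perp|^2/R$. With \eqref{eq:lin} and \eqref{eq:small},
\[
\E_tR_{t+1}-R\ge cR/H^2,\qquad \E_t(R_{t+1}-R)^2\le CR^2/h^2.
\]
For $x\ge-1$, Bernoulli's inequality gives
\[
(1+x)^p\ge\frac{1+x}{1+(1-p)x}\ge1+px-(1-p)x^2.
\]
Since $(1-p)/h^2=L^{-2.15}=o(H^{-2})$, it follows that $\E_tR_{t+1}^p-R^p\ge cR^p/H^2$.

\emph{Summation.} Let $f_t=\max(R_{t+1},R_t/2)^p$ at quiet dates, and $f_t=0$ otherwise. At a quiet date, its Lipschitz constant is at most $CR_t^{p-1}|\kappa|\le CR_t^p$, and $\E_tf_t\ge\E_tR_{t+1}^p$. Moreover $f_t=R_{t+1}^p$ on \eqref{eq:good}, since $|R_{t+1}-R_t|\le C\lambda R_t/h$.

Apply Lemma \ref{lem:conc}, with a union bound over $J$ and $m$. Let $\Sigma$ be the sum of $R_t^p$ over the quiet dates. As $R_t$ is bounded,
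\[
C\ge R_{4m}^p-R_{2m}^p\ge c\Sigma/H^2-C\lambda(1+\sqrt\Sigma)-CH^9.
\]
Thus $\Sigma\le CH^{11}$. But $\Sigma\ge m\rho^p\ge m^{1-p}\ge\exp(L^{1/4}/8)$, a contradiction.
\end{proof}

For an exposed sector $i$, write $\bar g_k=g_k(\zeta^{\{i\}})$. The state at date $t$ is \emph{$i$-settled} if $i$ is exposed and
\[
h\le S_i(t)\le H,\qquad e(t)\le2\lambda,\qquad |S_k(t)-\bar g_k^2t|\le t^{2/3}\quad(k\ne i).
\]

\begin{lemma}[Settling]\label{lem:settle}
Let $t_0\le T^{1/100}$ and $e(t_0)\le\lambda$. W.o.p., for all $i$ and all $t\in[\sqrt T,T]$ with $S_i(t)\le H$, the state at date $t$ is $i$-settled.
\end{lemma}

\begin{proof}
Suppose first that $i$ is exposed, and that $J(s)=\{i\}$ and $S_k(s)\ge cs$ for all $k\ne i$ and $m\le s<t$. By \eqref{eq:good}, Lemma \ref{lem:rest} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:linear}
|S_k(t)-S_k(m)-\bar g_k^2(t-m)|\le C\sum_{m\le s<t}\big(|g_i(s)|+\lambda/\sqrt s\big)\le CL\sqrt t .
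\end{equation}
Now let $S_i(t)\le H$. By Lemma \ref{lem:single}, $J(s)=\{i\}$ on $[T^{1/4},t]$. By Lemma \ref{lem:window}, $i$ is exposed and \eqref{eq:linear} applies with $m=2T^{1/4}$. Since $S_k(m)\le Cm$ and $t\ge\sqrt T$, this gives the condition on $S_k$. The other conditions follow from Lemma \ref{lem:floor} and \eqref{eq:good}.
\end{proof}

\subsection*{The dynamics of a trapped sector}

Fix an exposed sector $i$, and abbreviate $\zeta^\circ=\zeta_i^{\{i\}}$, $\Delta=\Delta_i$, $\theta=\theta_i$, $S_t=S_i(t)$ and $g_t=g_i(t)$. We treat the case $\zeta_i^*>\zeta^\circ$. In the other case, change the signs of $g_t$ and of $Y_t$ below, and reverse the inequalities on $u_i$.

Since $i$ is exposed, $D>1$. Let $A_i\Gamma(\zeta_{-i})$ be the wage at which the other firms, holding the beliefs $\zeta_{-i}$, demand $D-1$ units of labor. The function $\Gamma$ is smooth, $\Gamma(\zeta^*_{-i})=\zeta^\circ$, and $g_i(\Gamma(\zeta_{-i}),\zeta_{-i})=0$ near $\zeta_{-i}^*$. Put
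\[
b=\partial_ig_i(\zeta^{\{i\}})>0,\qquad \nu=\Big(\sum_{k\ne i}\big(\partial_k\Gamma(\zeta_{-i}^*)/\bar g_k\big)^2\Big)^{1/2}.
\]
At the trap, $b\,\partial_k\Gamma=-\partial_kg_i$. Hence \eqref{eq:jac} and \eqref{eq:theta} give $\theta=\Delta b\nu/\pi$. Define
\[
\Gamma_t=\Gamma(\hat\zeta_{-i}(t)),\qquad Y_t=S_t\big(u_i(t)-\Gamma_t\big),\qquad W_t=t^\theta e^{-2\Delta Y_t^+}.
\]
Call a date \emph{calm} if $|g_t|\le L^{-3}$. Suppose that the other firms' errors are tiny at date $t$. Then the mean value theorem and Lemma \ref{lem:rest} give $|g_t|\le C|Y_t|/S_t$ and, if $t$ is calm,
\begin{equation}\label{eq:calm}
u(t)=\zeta^{\{i\}}+O(L^{-3}),\qquad g_t=\big(b+O(L^{-3})\big)Y_t/S_t .
\end{equation}

\begin{lemma}[A Tanaka formula]\label{lem:tanaka}
Start from an $i$-settled state at a date $t_0\in[T^{1/100},T]$. Let $t_*$ be the smaller of $T$ and the first date with $S_t>H$. W.o.p., uniformly in $t_0\le t\le t_*$,
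\[
Y_t^+-Y_{t_0}^+=\sum_{t_0\le s<t}\one_{Y_s>0}\,g_s\big(\Delta g_s+\xi_i(s)\big)+\frac{b\nu}{2\pi}\log\frac t{t_0}+O(L^{-0.4}).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the increments of $Y$.} Before $t_*$ we have $J(t)=\{i\}$. For $k\neq i$ and $t\le t_*$, we have $S_k(t)\ge ct$, by the initial condition if $t\le2t_0$ and by Lemma \ref{lem:window} otherwise. Hence \eqref{eq:good} and \eqref{eq:linear} give
\[
|u_k(t)-\zeta_k^*|\le C\lambda/\sqrt t,\qquad |S_k(t)-\bar g_k^2t|\le2t^{2/3}.
\]
Also, $h\le S_t\le H+C$ and $|Y_t|\le CH$. For $t<t_*$, Taylor's formula gives
\begin{equation}\label{eq:Gamma}
\Gamma_{t+1}-\Gamma_t=\sum_{k\ne i}\partial_k\Gamma(\hat\zeta_{-i}(t))\,\kappa_k(t)\xi_k(t)+O(\lambda t^{-3/2}),\qquad|\kappa_k(t)|\le C/t .
\end{equation}
By \eqref{eq:update},
\begin{equation}\label{eq:Y}
Y_{t+1}-Y_t=g_t\big(\Delta g_t+\xi_i(t)\big)+\epsilon_t,\qquad
\epsilon_t=g_t^2(\zeta^\circ-\Gamma_t)-S_{t+1}(\Gamma_{t+1}-\Gamma_t).
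\end{equation}
Put
\[
\rho_t=\frac{\nu S_t^2}{bt},\qquad R_t=(Y_t^2+\rho_t^2)^{1/2},\qquad y_t=\frac{Y_{t+1}-Y_t}{R_t}.
\]
At every date, $|Y_{t+1}-Y_t|\le C\lambda(|g_t|+S_t/t)\le C\lambda R_t/S_t$. Therefore $|y_t|\le C\lambda/h=o(1)$. Next define
\[
\xi'(t)=-\frac1\nu\sum_{k\ne i}\frac{\partial_k\Gamma(\zeta_{-i}^*)}{\bar g_k}\,\xi_k(t),\qquad
\chi_t=\frac{Y_t\xi_i(t)+\rho_t\xi'(t)}{R_t}.
\]
Given $\mathcal F_t$, $\chi_t$ is a standard Gaussian, and $|\chi_t|\le|\xi(t)|$. At a calm date, \eqref{eq:calm} gives $\kappa_k(t)=(1+O(L^{-3}))/(\bar g_kt)$ for $k\ne i$. Since $\nu S_t/t=b\rho_t/S_t$, equations \eqref{eq:calm}--\eqref{eq:Y} then give
\begin{equation}\label{eq:y}
y_t=\frac b{S_t}\big(\chi_t+O(L^{-2})\big).
\end{equation}

\emph{Step 2: the second-order term.} Let $\psi_t=\Psi_y(Y_t,\rho_t)$ and
\[
r_t=\Psi(Y_{t+1},\rho_t)-\Psi(Y_t,\rho_t)-\psi_t(Y_{t+1}-Y_t).
\]
As $y_t=o(1)$, Taylor's formula and \eqref{eq:Psi} give
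\[
r_t=\frac{\rho_t}{2\pi}\Big(y_t^2-\frac{2Y_t}{3R_t}y_t^3+O(y_t^4)\Big).
\]
At calm dates, \eqref{eq:y} and the identity $\rho_tb^2/S_t^2=b\nu/t$ turn this into
\begin{equation}\label{eq:r}
r_t=\frac{b\nu}{2\pi t}\Big(\chi_t^2-\frac{2bY_t}{3S_tR_t}\chi_t^3+O(h^{-2}\chi_t^4)+O(\lambda L^{-2})\Big).
\end{equation}
At most $CHL^6$ dates before $t_*$ are not calm. At these dates, $|r_t|\le C\rho_t\le CH^2/t_0$, and the right side of \eqref{eq:r} is $O(\lambda^4/t_0)$. So we may sum \eqref{eq:r} over all dates, with a tiny error.

Apply Lemma \ref{lem:conc} to $\chi_t^2/t$, to the cubic term, and to $\chi_t^4/t$, with $\chi_t$ clipped to $[-\lambda,\lambda]$. Clipping has no effect on the event \eqref{eq:good}, and it changes the conditional means negligibly. The Lipschitz constants are $O(\lambda^3/t)$, so the deviations of the three sums from the sums of the conditional means are tiny. The means of $\chi_t^2,\chi_t^3,\chi_t^4$ are $1,0,3$. Therefore
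\begin{equation}\label{eq:sumr}
\sum_{t_0\le s<t}r_s=\frac{b\nu}{2\pi}\log\frac t{t_0}+O\big(L/h^2+\lambda/L\big)=\frac{b\nu}{2\pi}\log\frac t{t_0}+O(L^{-0.4}).
\end{equation}

\emph{Step 3: the remaining terms.} We have $c/T\le\rho_t\le CH^2/t_0$. Since $S_t$ is nondecreasing, the total variation of $\rho_t$ is at most $CH^2/t_0$. In this range $|\Psi_\rho|\le CL$, and $|\Psi(Y_t,\rho_t)-Y_t^+|$ is tiny. Telescoping $\Psi(Y_t,\rho_t)$ and using \eqref{eq:Y}, we get, up to a tiny error,
\[
Y_t^+-Y_{t_0}^+=\sum_s\psi_sg_s\big(\Delta g_s+\xi_i(s)\big)+\sum_s\psi_s\epsilon_s+\sum_sr_s .
\]
By \eqref{eq:Gamma}, the middle sum consists of a martingale with Lipschitz constants $O(H/s)$ and a remainder $O(H\lambda/\sqrt{t_0})$. It is tiny by Lemma \ref{lem:conc}.

Finally, $|(\psi_s-\one_{Y_s>0})g_s|\le C\rho_s/S_s\le CH/s$. So replacing $\psi_s$ by $\one_{Y_s>0}$ in the first sum also causes a tiny error. For the martingale part this follows from Lemma \ref{lem:conc}, and for the drift from $\sum_s|g_s|/s\le C\sqrt{H/t_0}$. Together with \eqref{eq:sumr}, this proves the lemma.
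\end{proof}

\begin{lemma}[An approximate martingale]\label{lem:mart}
For a start as in Lemma \ref{lem:tanaka}, and up to a negligible term,
\[
\E[W_T;\,S_T\le H]=\big(1+O(L^{-0.4})\big)W_{t_0}.
\]
\end{lemma}

\begin{proof}
The process
\[
Z_t=W_{t_0}\exp\Big(-2\Delta\sum_{t_0\le s<t}\one_{Y_s>0}\,g_s\big(\Delta g_s+\xi_i(s)\big)\Big)
\]
is a martingale, because $\E_se^{-2\Delta g_s\xi_i(s)}=e^{2\Delta^2g_s^2}$. By Lemma \ref{lem:tanaka} and $\theta=\Delta b\nu/\pi$, w.o.p. $Z_t=(1+O(L^{-0.4}))W_t$ for all $t\le t_*$.

Let $t'$ be the smaller of $t_*$ and the first date with $Z_t>2T^\theta$. Since $W_t\le T^\theta$, we have $t'=t_*$ w.o.p. Moreover $Z_{t'}\le2T^\theta\max_{t\le T}e^{C|\xi_i(t)|}$, which has a polynomially bounded second moment. By optional stopping and the Cauchy--Schwarz inequality, up to a negligible term,
\[
W_{t_0}=\E Z_{t'}=\big(1+O(L^{-0.4})\big)\E W_{t_*}.
\]
If $S_T\le H$, then $t_*=T$. Otherwise $S_{t_*}>H$, and on \eqref{eq:good} we have $u_i(t_*)-\Gamma_{t_*}=\Delta+o(1)$. In that case $W_{t_*}\le T^\theta e^{-cH}$, which is negligible.
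\end{proof}

\subsection*{Proposition \ref{prop:main}}

\begin{proof}
Write $\mathcal U^i_t=\{S_i(t)\le H\}$, where $H$ is always the threshold attached to $T$.

\emph{Step 1: errors require a low precision.} Consider the original economy over the infinite horizon, and the two positive martingales
\[
\exp\Big(\pm\varepsilon\sum_{s<t}g_i(s)\xi_i(s)-\frac{\varepsilon^2}2\big(S_i(t)-S_i(1)\big)\Big).
\]
By \eqref{eq:update}, one of them exceeds $\exp(\varepsilon^2S_i(t)/2-C\varepsilon)$ whenever $|u_i(t)-\zeta_i^*|>\varepsilon$. By the maximal inequality, the probability that $|u_i(t)-\zeta_i^*|>\varepsilon$ and $S_i(t)>H$ at some common date is negligible. Hence
\begin{equation}\label{eq:incl}
\{|\zeta_i(T)-\zeta_i^*|>\varepsilon\}\subseteq\{\mathcal T_i(\varepsilon)\ge T\}\subseteq\mathcal U_T^i,
\end{equation}
where the second inclusion holds up to an event of negligible probability. Claim (2) now follows from Lemma \ref{lem:settle}, and claim (3) from Lemma \ref{lem:single}. For the rest of the proof, $i$ is exposed.

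\emph{Step 2: existence of the constant.} Define
\[
q(t)=\E\big[W_t;\,S_t\le(\log t)^{1.04}\big].
\]
Consider any start with $t_0\le T^{1/100}$ and $e(t_0)\le\lambda$. The original economy is such a start for large $T$. Let $t\in[\sqrt T,T]$.

In an $i$-settled state with $S_t>(\log t)^{1.04}\ge H/3$, we have $u_i(t)-\Gamma_t=\Delta+o(1)$, so $W_t$ is negligible. Since always $W_t\le T^\theta$, Lemma \ref{lem:settle} shows that, up to a negligible term,
\begin{equation}\label{eq:qt}
\E[W_t;\,\mathcal U_t^i]=q(t).
\end{equation}
We have $\mathcal U_T^i\subseteq\mathcal U_t^i$. Restarting at date $t$, and using Lemmas \ref{lem:settle} and \ref{lem:mart}, we obtain
\begin{equation}\label{eq:rec}
|q(T)-q(t)|\le C(\log T)^{-0.4}q(t)+1/T\qquad(\sqrt T\le t\le T).
\end{equation}
Take $T_j=T_0^{2^j}$ with $T_0$ large. Both $(\log T_j)^{-0.4}$ and $1/T_j$ are summable, so $q(T_j)$ is bounded and converges. Applying \eqref{eq:rec} with $t=T_j\le T\le T_{j+1}$ shows that, in the original economy, $q(T)$ has a finite limit $K_i$.

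\emph{Step 3: the constant is positive.} Fix a large $t_0$ and let $T_0=t_0^{100}$. In this paragraph, $h$, $H$ and $\lambda$ are those attached to $T_0$. Choose a profile $v$ near $\zeta^{\{i\}}$ with
\[
v_{-i}=\zeta^*_{-i},\qquad v_i<\zeta^\circ,\qquad g_i(v)^2=2h/t_0.
\]
Then $g_k(v)=\bar g_k+O(\sqrt{h/t_0})$ for $k\ne i$, and all coordinates of $g(v)$ are nonzero. Whenever all coordinates of $g(t)$ are nonzero, $u(t+1)$ has a positive conditional density on $\mathbb R^n$. This holds at $t=1$ by Assumption \ref{ass:2}. Hence, with some probability $p_0>0$, all of $u(2),\dots,u(t_0)$ lie in a prescribed small neighborhood of $v$. If the neighborhood is small enough, then on this event
\[
S_i(t_0)=2h+O(1),\qquad S_k(t_0)=\bar g_k^2t_0+O(\sqrt{ht_0})\ \ (k\ne i),\qquad e(t_0)=O(\sqrt h),\qquad Y_{t_0}<0 .
\]
For large $t_0$, this state is $i$-settled, with $e(t_0)\le\lambda$ and $W_{t_0}\ge1$.

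Let $\tilde q$ be the function $q$ for the economy restarted from such a state. Lemma \ref{lem:mart} gives $\tilde q(T_0)\ge1/2$. Inequality \eqref{eq:rec} holds for $\tilde q$ and all $T\ge T_0$, with a constant that does not depend on the start. For large $t_0$, it gives $\tilde q(T_j)\ge1/4$ for all $j$. Thus $K_i\ge p_0/4>0$.

\emph{Step 4: removing the weight.} By \eqref{eq:qt}, uniformly in $t\in[T/4,T]$,
\begin{equation}\label{eq:weighted}
\E\big[e^{-2\Delta Y_t^+};\,\mathcal U_t^i\big]=(K_i+o(1))\,t^{-\theta}.
\end{equation}
This is a lower bound for $\Prob(\mathcal U_t^i)$. For the upper bound, let $t\in[T/2,T]$. On $\mathcal U_t^i$, all but $HL^6$ of the dates $s\in[t-T/L,t)$ are calm. W.o.p., Lemma \ref{lem:settle} and \eqref{eq:calm} give $|Y_s|\le CHL^{-3}=o(1)$ at these dates. The average of $e^{-2\Delta Y_s^+}\one_{\mathcal U_s^i}$ over $s\in[t-T/L,t)$ is then $1-o(1)$. Taking expectations and using \eqref{eq:weighted}, we conclude that
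\begin{equation}\label{eq:U}
\Prob(\mathcal U_t^i)=(K_i+o(1))\,t^{-\theta}\qquad(T/2\le t\le T).
\end{equation}

\emph{Step 5: the beliefs on $\mathcal U_T^i$.} Conditionally on $\mathcal U_T^i$, the state at $T$ is $i$-settled with probability tending to one. Hence $u_k(T)\to\zeta_k^*$ for $k\ne i$, and $\Gamma_T\to\zeta^\circ$. Comparing \eqref{eq:weighted} and \eqref{eq:U} at $t=T$ shows that $Y_T^+\to0$. Thus $(u_i(T)-\zeta^\circ)^+\to0$. All these limits hold in conditional probability.

For the other side, let $M_t=\sum_{T/2\le s<t}\one_{\mathcal U_s^i}\,g_s\xi_i(s)$ and $M^*=\max_{t\le T}|M_t|$. By Doob's inequality and \eqref{eq:U},
\[
\E(M^*)^2\le4(H+C)\,\Prob(\mathcal U^i_{T/2})\le CH\,\Prob(\mathcal U_T^i).
\]
Since $H=o(h^2)$, $M^*/h\to0$ in conditional probability. On $\mathcal U_T^i$ there is a calm date $t\in[T/2,T)$. By \eqref{eq:update} and \eqref{eq:calm}, w.o.p.
\[
S_T\big(u_i(T)-\zeta^\circ\big)=S_t\big(u_i(t)-\zeta^\circ\big)+\Delta(S_T-S_t)+M_T-M_t\ge-1-2M^*.
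\]
As $S_T\ge h$, the negative part of $u_i(T)-\zeta^\circ$ also tends to zero.

So $u(T)\to\zeta^{\{i\}}$ in probability given $\mathcal U_T^i$. For $\varepsilon<\Delta_i$, the first event in \eqref{eq:incl} therefore has conditional probability tending to one. Claim (1) follows from \eqref{eq:incl} and \eqref{eq:U}.
\end{proof}

\subsection*{Proposition \ref{prop:welfare}}

\begin{proof}
The function $U$ is strictly concave. At $\zeta=\zeta^*$, \eqref{eq:labor} is the first-order condition for maximizing it subject to $\sum_kl_k=D$. Thus $\Lambda\ge0$, and $\Lambda(\zeta^{\{i\}})>0$ because $l_i(\zeta^*)\ne1$. Since $\Lambda$ is smooth and vanishes at the interior point $\zeta^*$, we also have $\Lambda(\zeta)\le C|\zeta-\zeta^*|^2$.

By Lemmas \ref{lem:single} and \ref{lem:settle}, the events $\mathcal U_T^i$ have negligible overlaps, and they have negligible probability for sectors that are not exposed. By Steps 4 and 5 above, their union contributes the stated sum.

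It remains to bound $\E[(\hat\zeta_k(T)-\zeta_k^*)^2;\,S_k(T)>H]$ for each $k$. On $\mathcal U_{T/2}^k\setminus\mathcal U_T^k$, the squared error is w.o.p. at most $9\lambda^2/H=o(1)$. This event contributes $o(T^{-\theta_k})$ if $k$ is exposed, by \eqref{eq:U}, and a negligible amount otherwise.

Outside $\mathcal U_{T/2}^k$, apply Lemma \ref{lem:window} to a subinterval of $[T/2,T]$, of length at least $cT$, on which $J(t)$ is constant. It gives $S_k(T)\ge cT$ w.o.p. By \eqref{eq:update}, $\E[S_k(T)^2(u_k(T)-\zeta_k^*)^2]\le CT$, so this part contributes $O(1/T)$. This proves the expansion, and summing it over dates gives the last claim.
\end{proof}

\subsection*{Corollary \ref{cor:sym}}

\begin{proof}
At the trap of sector $i$, each other firm hires $\bar l>1$. By \eqref{eq:labor}, $w/A_i=\zeta^\circ<\zeta_*$. So the trap exists when $\zeta^\circ>\underline\zeta$, and $\omega_k=\omega$ for $k\ne i$. Substituting in \eqref{eq:theta} gives the formula for $\theta$.

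The inequality $1-e^{-x}\le x$ gives $\zeta_*-\zeta^\circ\le\zeta_*(1-\alpha\zeta_*)\log\bar l$. Hence
\[
(\zeta_*-\zeta^\circ)\Big(\alpha+\frac1{\zeta_*\log\bar l}\Big)\le\alpha(\zeta_*-\zeta^\circ)+1-\alpha\zeta_*=1-\alpha\zeta^\circ .
\]
Since $\omega<1/(n-1)$, the bound on $\theta$ follows. In particular $\theta<1$, so the mean learning time is infinite by Proposition \ref{prop:main}.
\end{proof}

\end{document}
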